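# Sharp Limits of the Multi-Stage Robust Chinese Remainder Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-stage robust Chinese remainder theorem (CRT) of Xiao, Xia and Wang increases the tolerable remainder error level by grouping the moduli. In this paper, we determine how far it can be from the best possible reconstruction. We consider a common error level for all remainders, and require the folding numbers of every nonnegative integer below the least common multiple of the $L$ moduli to be recovered. Let $\mu/4$ be the best robustness bound over all groupings and all numbers of stages, and let $d/4$ be the best bound over all reconstruction methods. We first prove that
$$d\le 2L^{-1/(L-1)}\mu^{L/2}.$$
We then show that, for every $L\ge3$, neither the exponent nor the constant can be lowered. To do so, we prove that every lattice of dimension $L-1$ can be approximated, up to scaling, by the lattices of moduli whose pairwise greatest common divisors are co-prime and almost equal. On suitable such moduli, a simple rounding algorithm comes arbitrarily close to the above bound. We also study the best bound $\mu_s/4$ with $s$ stages. The above inequality holds with $\mu_s$ in place of $\mu$ if $s\ge3\log_2L$, while $d$ has no bound in terms of $\mu_s$ and $L$ if $s<\log_3L$. When $s/\log L\to\infty$ and $s/L\to0$, the least $\theta$ such that $\mu\le\mu_s^\theta$ for all sets of $L$ moduli is $(1+o(1))L/s$.

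## I. Introduction

In phase unwrapping and in frequency estimation from undersampled signals, a large integer has to be estimated from noisy remainders [1], [2]. The classical CRT is unsuitable here, because an error of one in a single remainder can move its solution far away. A robust CRT recovers the quotients, called folding numbers, exactly. The error in the integer is then no larger than the errors in the remainders. If the moduli are a common factor $M$ times pairwise co-prime integers, this is possible for errors below $M/4$ [2], [3], and this bound is sharp [4].

Xiao, Xia and Wang [5] treated arbitrary moduli. Their single stage algorithm compares each remainder with a reference remainder, and its robustness is governed by the greatest common divisors (gcds) of the corresponding moduli. They found that applying it first within groups of moduli and then across the groups can tolerate larger errors, while the dynamic range remains the least common multiple (lcm) of all the moduli. They left open how to choose the groups and the number of stages in general. The method was recently extended to matrix moduli in [6].

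Another line of work describes what an unrestricted method can do. The exact tradeoff between range and robustness was found for two moduli in [7], for any number of moduli in [8], and for non-uniform error levels in [9]. A lattice formulation for least squares estimation is given in [10]. For general moduli, the exact bounds are expressed as minima over the dynamic range. They do not say how much grouping loses. To our knowledge, the worst case of this loss was not known even in order of magnitude.

In this paper, we determine the worst case, including its constant, for the full dynamic range and a common error level. If the best multi-stage bound is $\mu/4$, then no method has a bound above $c_L\mu^{L/2}/4$, where
$$c_L=2L^{-1/(L-1)}.$$
Our main result is a matching construction. For each fixed $L\ge3$, we give moduli with $\mu$ arbitrarily large on which an explicit algorithm reaches any prescribed fraction less than one of this value. We then find the cost of limiting the number of stages. Of the order of $\log L$ stages are necessary and sufficient for the same worst-case guarantee. To approach $\mu$ itself can take many more: for $s$ much larger than $\log L$ and much smaller than $L$, the worst case with $s$ stages is $\mu^{(1+o(1))s/L}$.

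Note that approximation theorems for lattices are known for hyperplane sections and projections of a fixed lattice [11]–[13]. In those results, the integer vector that defines the hyperplane can be chosen freely. Our case $L=3$ is close to that setting. For larger $L$ it is not, since every modulus must be a product of $L-1$ almost equal factors, each shared with exactly one other modulus. We meet this constraint by writing the desired basis as a product of matrices attached to spanning trees.

The remaining sections are arranged as follows. In Section II, we describe the two robustness bounds and prove the inequality between them. In Section III, we construct moduli that approach equality and give their reconstruction algorithm. In Section IV, we study the number of stages. In Section V, we conclude.

## II. An Upper Bound for Robust CRT

Let us first state the problem. Let $M_1,\dots,M_L$ be distinct integers greater than one, where $L\ge2$. Put $\mathcal I=\{1,\dots,L\}$ and $M_{\min}=\min_iM_i$. For nonempty $A,B\subseteq\mathcal I$, define
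$$M_A=\operatorname{lcm}(M_i:i\in A),\qquad g(A,B)=\gcd(M_A,M_B).$$
Since gcd distributes over lcm,
$$g(A\cup A',B)\le g(A,B)\,g(A',B). \tag{1}$$

An unknown integer $N$ with $0\le N<M_{\mathcal I}$ is written as $N=n_iM_i+r_i$, where $0\le r_i<M_i$. We observe integers $\tilde r_i=r_i+\Delta r_i$ with
$$0\le\tilde r_i<M_i,\qquad |\Delta r_i|\le\tau,$$
where $\tau$ is a nonnegative integer. A method *tolerates* $\tau$ if it finds all the folding numbers $n_i$, for every such $N$ and all such errors.

### A. Arbitrary methods

Put $\ell=L-1$. For $x\in\mathbb R^\ell$, we always set $x_L=0$ and use the norm
$$\|x\|=\max_{i\in\mathcal I}x_i-\min_{i\in\mathcal I}x_i .$$
The lattice of the moduli and its minimum distance are
$$\Lambda=\{(k_iM_i-k_LM_L)_{1\le i\le\ell}:k_1,\dots,k_L\in\mathbb Z\},\qquad d=\min_{0\ne x\in\Lambda}\|x\|.$$
The group $\mathbb Z^\ell/\Lambda$ is the quotient of $\prod_i\mathbb Z/M_i\mathbb Z$ by the subgroup generated by $(1,\dots,1)$. Hence
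$$\det\Lambda=M_1\cdots M_L/M_{\mathcal I}. \tag{2}$$
The above norm corresponds to the shift pseudo metric of [8], and the next result is the full range case of the bound obtained there. We include a proof for our error model.

**Proposition 1** ([8]). *Some method tolerates $\tau$ if and only if $\tau<d/4$.*

*Proof.* Let $4\tau<d$, and suppose that $N$ and $N'$ give the same observation. The numbers
$$(n_i-n_i')M_i=N-N'+\Delta r_i-\Delta r_i'$$
lie in an interval of length $4\tau$, so they are all equal. Their common value is a multiple of $M_{\mathcal I}$ of absolute value less than $M_{\mathcal I}$. Thus $n_i=n_i'$ for all $i$.

Now let $4\tau\ge d$. Clearly $d\le M_{\min}$. There is an integer $N\in[M_{\min},M_{\mathcal I})$ whose remainders are all at most $d$. Indeed, if $d=M_{\min}$, take $N=d$. Otherwise, take multiples $k_iM_i$ that give a shortest vector, and reduce the largest of them modulo $M_{\mathcal I}$. Its remainders lie in $[0,d]$ and are not all equal, so the result is at least $M_{\min}$.

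The integer $N'=\lfloor d/2\rfloor$ has all folding numbers zero, while $N$ does not. Their remainders differ by at most $\lceil d/2\rceil\le2\tau$. The rounded midpoints of the remainders are therefore a valid observation for both. ∎

### B. Multi-stage methods

The single stage algorithm of [5] takes estimates $\rho_j$ of remainders modulo some numbers $\delta_j$, one of which, say $\delta_0$, is the reference. With $g_j=\gcd(\delta_0,\delta_j)$, it solves
$$k_0\delta_0-k_j\delta_j=g_j\left[\frac{\rho_j-\rho_0}{g_j}\right]\quad(j\ne0),\qquad 0\le k_0\delta_0<\operatorname{lcm}_j\delta_j \tag{3}$$
in integers, where $[y]=\lfloor y+1/2\rfloor$. It returns the rounded average of the numbers $k_j\delta_j+\rho_j$, as an estimate of the remainder modulo $\operatorname{lcm}_j\delta_j$.

An *$s$-stage scheme* is a rooted tree of height at most $s$ whose leaves are labelled by $\mathcal I$. Every label occurs at least once. Labels may be repeated, so groups may overlap. A node whose leaves have label set $A$ has modulus $M_A$. Each internal node has at least two children, one of them chosen as the reference, and it applies the single stage algorithm to them. At a leaf labelled $i$, the estimate of $n_iM_i$ is the sum of the terms $k_j\delta_j$ along the path to the root. The scheme succeeds if these estimates are correct at all leaves.

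The *value* of a scheme is the smallest gcd between the modulus of a reference and that of one of its siblings. Let $\mu_s$ be the largest value of an $s$-stage scheme, and let $\mu=\max_s\mu_s$. The sufficiency in the first assertion below is the result of [5].

**Proposition 2.** *A scheme of value $v$ tolerates $\tau$ if and only if $\tau<v/4$. Moreover,*
$$\mu=\mu_{L-1}=\min_{\mathcal P}\ \max_{A\ne B\in\mathcal P}g(A,B), \tag{4}$$
*where $\mathcal P$ ranges over the partitions of $\mathcal I$ into at least two blocks.*

*Proof.* Let $4\tau<v$. If the inputs of a node have errors at most $\tau$, then the right side of (3) is the true difference of the remainders. Hence the $k_j$ are correct and the output has error at most $\tau$. The sufficiency follows by induction.

Let $4\tau\ge v$. If $v\ge M_{\min}$, then $4\tau\ge d$ and Proposition 1 applies. Otherwise, take a reference and a sibling whose label sets $A,B$ satisfy $g(A,B)=v$. These sets are disjoint, because $v<M_{\min}$. Let $N=\lceil v/4\rceil$, whose folding numbers are zero. Let $\tilde r_i=\lceil v/2\rceil$ for $i\in B$, and $\tilde r_i=0$ otherwise. This is a valid observation. The two subtrees return $0$ and $\lceil v/2\rceil$, so the right side of (3) is nonzero. Thus, either the scheme finds no solution or it gives different estimates at two leaves. In both cases it fails.

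For (4), fix a scheme and a partition. Consider a lowest node whose labels are not contained in one block. The labels of each child lie in one block, and some child lies in a different block from the reference. So the value is at most $\max_{A\ne B}g(A,B)$.

Conversely, start from the singletons and repeatedly merge two blocks with the largest $g(A,B)$. After $L-1$ merges, we have a scheme whose value is at least the right side of (4). ∎

### C. Comparison of the two bounds

The numbers $c_k=2k^{-1/(k-1)}$ increase from $c_2=1$ towards $2$.

**Lemma 1.** *For every partition $\{A_1,\dots,A_k\}$ of $\mathcal I$ with $k\ge2$,*
$$d\le c_k\Big(\prod_{i<j}g(A_i,A_j)\Big)^{1/(k-1)}.$$

*Proof.* Let $\Lambda'\subset\mathbb R^{k-1}$ be the lattice of the numbers $M_{A_1},\dots,M_{A_k}$, and let $d'$ be its minimum distance. A multiple of $M_{A_j}$ is a multiple of each $M_i$ with $i\in A_j$, so $d\le d'$. By (2) and (1),
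$$\det\Lambda'=\prod_{j=2}^k g(A_1\cup\dots\cup A_{j-1},A_j)\le\prod_{i<j}g(A_i,A_j).$$
The unit ball of our norm in $\mathbb R^{k-1}$ has volume $k$. To see this, split it according to which of the $k$ coordinates is the smallest. Each part is a unimodular image of the unit cube. Minkowski's convex body theorem [14] now gives $k(d')^{k-1}\le2^{k-1}\det\Lambda'$. ∎

**Theorem 1.** *For every set of $L\ge2$ moduli,*
$$\mu\le d\le c_L\,\mu^{L/2}. \tag{5}$$

*Proof.* Given multiples $k_iM_i$ that are not all equal, partition $\mathcal I$ according to their values. By (4), two blocks satisfy $g(A,B)\ge\mu$. Their values differ by a nonzero multiple of $g(A,B)$. Hence $d\ge\mu$.

Next, apply Lemma 1 to a partition that attains the minimum in (4). If it has $k$ blocks, then $d\le c_k\mu^{k/2}\le c_L\mu^{L/2}$. ∎

## III. Moduli Approaching the Upper Bound

For $L=2$, the two sides of (5) agree. For larger $L$, the upper bound can only be approached if several estimates in its proof are nearly tight together. Let us first see an example.

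**Example 1.** Let $M_1=91\cdot97$, $M_2=91\cdot102$ and $M_3=97\cdot102$. By (4), $\mu=102$. Describe $x\in\Lambda$ by the triple $(x_1-x_2,\ x_3-x_1,\ x_2-x_3)$. These are the triples of multiples of $91$, $97$ and $102$ with sum zero, and $\|x\|$ is the largest absolute entry. The triples
$$(1092,-582,-510),\qquad(-455,1067,-612)$$
form a basis, since $1092\cdot1067-582\cdot455=91\cdot97\cdot102$. In a combination with two nonzero coefficients, the third entry has absolute value at least $1122$ if their signs agree. The first entry has absolute value at least $1547$ if they differ. Hence $d=1067$, while $c_3\mu^{3/2}\approx1189.5$. The best multi-stage scheme tolerates only $\tau\le25$, although $\tau\le266$ is possible.

We now generalize this example. Let $L\ge3$. Attach pairwise co-prime integers $a_e>1$ to the edges $e$ of the complete graph on $\mathcal I$, and put
$$M_i=\prod_{e\ni i}a_e. \tag{6}$$
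Then $\gcd(M_i,M_j)=a_{\{i,j\}}$, and (4) gives
$$\min_ea_e\le\mu\le\max_ea_e. \tag{7}$$
For $e=\{i,j\}$ with $i<j$, let $\phi_e$ be the row vector defined by $\phi_ex=x_i-x_j$. We have
$$\Lambda=\{x\in\mathbb Z^\ell:a_e\mid\phi_ex\text{ for all }e\},\qquad\det\Lambda=\prod_ea_e. \tag{8}$$
Indeed, the set on the right contains $\Lambda$ and has index $\prod_ea_e$ by co-primality. By (2), $\Lambda$ has the same index. Solutions of such edge congruences are also known as generalized splines [15].

The next theorem says that making all the $a_e$ almost equal places no restriction on the shape of $\Lambda$.

**Theorem 2.** *Let $L\ge3$, let $\mathbf C$ be a real $\ell\times\ell$ matrix of determinant one, and let $\eta>0$. For every sufficiently large $Q$, there are pairwise co-prime integers $a_e$ with $|a_e/Q-1|<\eta$ such that the lattice of the moduli (6) has a basis matrix $\mathbf B$ for which all entries of $Q^{-L/2}\mathbf B-\mathbf C$ have absolute value less than $\eta$.*

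For the proof, we first factorize $\mathbf C$. If $T$ is a spanning tree on $\mathcal I$, then the $\ell$ vectors $\phi_e$, $e\in T$, are linearly independent. Positive weights $\lambda_e$ on its edges therefore define a unique matrix $\mathbf D$ by
$$\phi_e\mathbf D=\lambda_e\phi_e\qquad(e\in T).$$

**Lemma 2.** *There are spanning trees $T_1,\dots,T_m$ with positive weights $\lambda_{k,e}$, $e\in T_k$, and corresponding matrices $\mathbf D_k$, such that:*

1. *$\mathbf D_m\cdots\mathbf D_1=\mathbf C$;*
2. *$\prod_{k:\,e\in T_k}\lambda_{k,e}=1$ for every edge $e$;*
3. *every edge lies in exactly $\kappa=2m/L\ge1$ of the trees, and $\sum_{k:\,e\in T_k}k=\kappa(m+1)/2$.*

*Proof.* Fix distinct $i,j\le\ell$ and $\lambda>0$. Let $T$ be the star with center $L$, and obtain $T'$ from it by replacing $\{i,L\}$ with $\{i,j\}$. Give the edge $\{j,L\}$ weight $\lambda$ in $T'$ and weight $1/\lambda$ in $T$. Give all other edges weight one.

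The matrix of $T'$ sends $x_j$ to $\lambda x_j$ and $x_i$ to $x_i+(\lambda-1)x_j$. The matrix of $T$ then restores $x_j$. So this pair of trees satisfies 2), and its product adds $(\lambda-1)x_j$ to $x_i$. By repeating the pair, we can add any real multiple of $x_j$ to $x_i$. Every real matrix of determinant one is a product of such elementary matrices. This gives a list satisfying 1) and 2).

Appending trees with all weights one preserves 1) and 2). First append trees until all spanning trees occur equally often, and at least once. By symmetry, all edges then occur equally often. Next append the whole list in reverse order, with all weights one. Now $T_k=T_{m+1-k}$, which gives the sum in 3). Finally, counting edges gives $\kappa L\ell/2=m\ell$. ∎

*Proof of Theorem 2.* We construct the $a_e$ and the basis as polynomials in one variable $t$, and then substitute an integer for $t$.

*Construction of the polynomials.* Fix the trees of Lemma 2. For positive weights $\lambda_{k,e}$ and a parameter $\varepsilon>0$, put
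$$f_e(t)=\prod_{k:\,e\in T_k}(1+\lambda_{k,e}\varepsilon^kt),\qquad
\mathbf B(t)=\sum_{j=0}^m\varepsilon^{j(j+1)/2}\,\mathbf P_j\,t^j .$$
Here $\mathbf P_0$ is the identity, and $\mathbf P_1,\dots,\mathbf P_m$ are unknown $\ell\times\ell$ matrices. We require $\phi_e\mathbf B(t)$ to vanish at every root $t=-1/(\lambda_{k,e}\varepsilon^k)$ of $f_e$. After multiplication by $(-\lambda_{k,e})^k\varepsilon^{k(k-1)/2}$, these conditions become
$$\sum_{j=0}^m(-\lambda_{k,e})^{k-j}\,\varepsilon^{(j-k)(j-k+1)/2}\,\phi_e\mathbf P_j=0\qquad(1\le k\le m,\ e\in T_k). \tag{9}$$
This is a linear system of $m\ell^2$ scalar equations in $m\ell^2$ unknowns.

The exponent of $\varepsilon$ in (9) is zero for $j=k-1$ and $j=k$, and is positive for all other $j$. The coefficients are therefore continuous in the weights and in $\varepsilon$, including at $\varepsilon=0$. There, the system reads
$$\phi_e\mathbf P_k=\lambda_{k,e}\phi_e\mathbf P_{k-1}\quad(e\in T_k),\qquad\text{that is,}\qquad\mathbf P_k=\mathbf D_k\mathbf P_{k-1}.$$
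For the weights of Lemma 2 and $\varepsilon=0$, the system is thus nonsingular and gives $\mathbf P_m=\mathbf C$. It remains nonsingular nearby, and its solution is continuous.

Choose a small rational $\varepsilon>0$. Then choose rational weights close to those of Lemma 2 such that the $m\ell$ numbers $\lambda_{k,e}\varepsilon^k$ are distinct. We can do this so that all entries of $\mathbf P_m-\mathbf C$ have absolute value less than $\eta/2$, and so that the numbers $\omega_e=\prod_{k:\,e\in T_k}\lambda_{k,e}$ satisfy $|\omega_e-1|<\eta/2$. These choices are fixed from now on.

All the polynomials now have rational coefficients. The $f_e$ have simple roots and are pairwise co-prime. By (9), $f_e$ divides every entry of $\phi_e\mathbf B$. The polynomial $\det\mathbf B(t)$ has degree at most $m\ell$, vanishes at all $m\ell$ roots of $\prod_ef_e$, and equals one at $t=0$. Hence
$$\det\mathbf B(t)=\prod_ef_e(t). \tag{10}$$

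*Passage to integers.* For each pair $e\ne e'$, choose rational polynomials $U,V$ with $Uf_e+Vf_{e'}=1$. Replacing them with $U+V(0)f_{e'}$ and $V-V(0)f_e$, we may assume that $U(0)=1$ and $V(0)=0$.

Consider all these polynomials $U,V$, all the $f_e$, and all entries of $\mathbf B$ and of the $\phi_e\mathbf B/f_e$. Each has an integer constant term. Let $R$ be a common denominator of their coefficients. Then all of them take integer values at every multiple $t$ of $R$.

For such a $t>0$, the integers $a_e=f_e(t)>1$ are pairwise co-prime. By (8), the columns of $\mathbf B(t)$ lie in $\Lambda$. By (8) and (10), they form a basis of $\Lambda$.

*Sizes.* Put $u=\varepsilon^{(m+1)/2}t$. By property 3) of Lemma 2, as $t\to\infty$,
$$u^{-\kappa}f_e(t)\to\omega_e,\qquad u^{-m}\mathbf B(t)\to\mathbf P_m .$$
Given $Q$, let $t$ be the least positive multiple of $R$ with $u^\kappa\ge Q$. As $Q\to\infty$, we have $u^\kappa/Q\to1$. Since $m=\kappa L/2$, also $u^m/Q^{L/2}\to1$. Both required estimates therefore hold for all large $Q$. ∎

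We next choose the shape. Let
$$\Lambda_0=\{w\in\mathbb Z^\ell:\ w_1+\dots+w_\ell\equiv0\pmod L\},$$
which is the root lattice $A_{L-1}$ in our coordinates. Let $\mathbf B_0$ be a basis matrix of $\Lambda_0$ with determinant $L$. An integer vector of norm one has all its entries in $\{0,1\}$ or all in $\{0,-1\}$, so its sum has absolute value between $1$ and $L-1$. Thus,
$$\|w\|\ge2\quad\text{for all nonzero }w\in\Lambda_0. \tag{11}$$

Apply Theorem 2 with $\mathbf C=L^{-1/\ell}\mathbf B_0$, and put $\mathbf H=\mathbf B\mathbf B_0^{-1}$, so that $\Lambda=\mathbf H\Lambda_0$. For these moduli, we have the following algorithm. The device of trying $L$ shifted roundings in Step 2 is familiar from the decoding of the lattices $A_n^*$ [16].

- **Step 1:** Form $y_i=\tilde r_L-\tilde r_i$ for $1\le i\le\ell$, and compute $z=\mathbf H^{-1}y$.
- **Step 2:** For each $j\in\mathcal I$, form the vector $w^{(j)}$ with entries
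$$w^{(j)}_i=\lfloor z_i-z_j\rfloor-\lfloor-z_j\rfloor .$$
Let $w$ be any of these $L$ vectors that lies in $\Lambda_0$.
- **Step 3:** Compute $x=\mathbf Hw$. Find the integer $X\in[0,M_{\mathcal I})$ with $X\equiv-x_i\pmod{M_i}$ for all $i\in\mathcal I$. Output $\hat n_i=(X+x_i)/M_i$.

With $\mathbf H$ and $\mathbf H^{-1}$ computed in advance, this takes $O(L^2)$ arithmetic operations and one error-free CRT reconstruction.

**Theorem 3.** *Let $L\ge3$ and $0<\eta<1$. For every sufficiently large $Q$, there are $L$ moduli with $|\mu/Q-1|<\eta$ and*
$$d\ge(1-\eta)\,c_L\,\mu^{L/2},$$
*for which Steps 1–3 tolerate every $\tau<(1-\eta)c_L\mu^{L/2}/4$. In particular, both the exponent and the constant in the upper bound (5) are best possible.*

*Proof.* Put $\gamma=L^{-1/\ell}\mu^{L/2}=c_L\mu^{L/2}/2$. Take the accuracy in Theorem 2 small enough. By (7), $\mu/Q$ is then as close to one as we wish, and $\mathbf H/\gamma$ is as close to the identity as we wish. So we may assume that $|\mu/Q-1|<\eta$ and
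$$\|\mathbf Hw\|\ge(1-\eta)\gamma\|w\|\qquad(w\in\mathbb R^\ell). \tag{12}$$
The bound on $d$ follows from (11) and (12).

For the algorithm, let $x^*_i=n_iM_i-n_LM_L$ and $w^*=\mathbf H^{-1}x^*\in\Lambda_0$. Since $y_i-x_i^*=\Delta r_L-\Delta r_i$, we have $\|y-x^*\|\le2\tau<(1-\eta)\gamma$. By (12), $\|z-w^*\|<1$.

If $j\in\mathcal I$ minimizes $z_j-w_j^*$, then $\lfloor z_i-z_j\rfloor=w_i^*-w_j^*$ for all $i\in\mathcal I$. Hence $w^{(j)}=w^*$, and Step 2 finds a vector in $\Lambda_0$.

For any $j$, the numbers $z_i-w_i^{(j)}$, $i\in\mathcal I$, are the fractional parts of $z_i-z_j$ plus a constant. So $\|z-w^{(j)}\|<1$, and therefore $\|w^{(j)}-w^*\|<2$. By (11), the vector selected in Step 2 is $w^*$. Step 3 then gives $x=x^*$, $X=n_LM_L$ and $\hat n_i=n_i$. ∎

**Remark 1.** For fixed $L$, these moduli all have size about $M=Q^{L-1}$. Every multi-stage scheme fails at an error level of order $M^{1/(L-1)}$, while Steps 1–3 tolerate a level of order $M^{L/(2L-2)}$, which exceeds $\sqrt M$. Theorems 2 and 3 are asymptotic, and we have not estimated how large $Q$ must be in terms of $L$ and $\eta$.

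## IV. The Number of Stages in Multi-Stage Robust CRT

By Proposition 2, the bound $\mu/4$ is reached with $L-1$ stages. We now ask what remains with fewer stages. The schemes constructed below use only disjoint groups, while the negative results allow overlapping groups.

Fix $b\ge1$. In a partition of $\mathcal I$, call two blocks *adjacent* if $g(A,B)>b$. By (1), if $Y$ is a union of $r$ blocks other than $X$, none of them adjacent to the block $X$, then
$$g(X,Y)\le b^r. \tag{13}$$

A *stage* merges some vertex-disjoint stars of this graph, each with at least two vertices and with its center as the reference. The stage is *full* if its stars cover all non-isolated vertices. Such stars exist, since a minimal set of edges covering those vertices is a disjoint union of stars. If at most $s$ stages lead from the singletons to a single block, then $\mu_s>b$.

**Theorem 4.** *If $s\ge3\log_2L$, then every set of $L$ moduli satisfies*
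$$d\le c_L\,\mu_s^{L/2}.$$
*If $1\le s<\log_3L$, then there are sets of $L$ moduli with $\mu_s=1$ and with $\mu$, and hence $d$, arbitrarily large.*

*Proof.* Let $s\ge3\log_2L$ and $b=\mu_s$, and suppose that $d>c_Lb^{L/2}$. Apply full stages, starting from the singletons. Consider a partition with $k\ge2$ blocks, of which $u$ are isolated. The next partition has $k'\le(k+u)/2$ blocks.

**Case A:** $u=0$. The number of blocks is at least halved. This happens at most $\log_2L$ times.

**Case B:** $u\ge1$. We cannot have $u=k$, since Lemma 1 would give $d\le c_kb^{k/2}$. Apply Lemma 1 to the $u$ isolated blocks and the union of the others. By (13),
$$d\le c_L\,b^{\left(\binom u2+u(k-u)\right)/u}=c_L\,b^{\,k-(u+1)/2}.$$
Hence $k-(u+1)/2>L/2$, that is, $u\le2k-L-2$. It follows that
$$L+2-k'\ge\tfrac32(L+2-k).$$
The quantity $L+2-k$ starts at $2$, never decreases, and never exceeds $L+1$. So this case happens at most $\log_{3/2}L$ times.

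We reach one block within $\log_2L+\log_{3/2}L\le s$ stages. This gives $\mu_s>b$, a contradiction.

For the second assertion, take distinct large primes $p_0,\dots,p_L$ and put $M_i=p_{i-1}p_i$. Merging the indices in order shows that $\mu\ge\min_ip_i$. In a scheme of value greater than one, each child of a node has a label at distance at most one from a label of the reference. By induction, the labels of a node of height $r$ lie among $3^r$ consecutive integers. The root contains all labels, so such a scheme needs $3^s\ge L$. ∎

Theorem 4 compares $\mu_s$ with $d$. To compare it with $\mu$, let $\theta(L,s)$ be the infimum of the numbers $\theta$ such that $\mu\le\mu_s^\theta$ for every set of $L$ moduli. It is infinite if there is no such number.

**Theorem 5.** *For all $L\ge2$ and $s\ge1$,*
$$\theta(L,s)\ge\left\lceil\frac{L-1}{s}\right\rceil .$$
*If $S=s-4\sqrt s-\log_2L$ is positive, then*
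$$\theta(L,s)\le\left\lceil\frac LS\right\rceil .$$

*Proof.* We first prove the lower bound. Put $h=\lceil(L-1)/s\rceil$. The case $h=1$ is clear, so let $h\ge2$. Form a graph on $\mathcal I$ with the following edges and labels, where the $p_e$ are distinct primes in $[Q,2Q]$ and $Q$ is large:

- the edges $e=\{1,i\}$ for $2\le i\le h$, labelled $p_e^h$;
- the edges $e=\{j,i\}$ for $i>h$ and $i-h\le j<i$, labelled $p_e$.

Let $M_i$ be the product of the labels of the edges at $i$. Merging the indices in order gives $\mu\ge Q^h$.

Consider a scheme of value greater than $2Q$. We claim that the label set of a node of height at most $r$ is a singleton or is contained in $\{1,\dots,1+r(h-1)\}$. This holds for $r=0$. Assume it for $r-1$, and put $K=1+(r-1)(h-1)$.

Suppose that an internal node of height at most $r$ contains a label $i\ge K+h$. Then one of its children has label set $\{i\}$. All edges at $i$ have prime labels. At most one of them leads to $\{1,\dots,K\}$, and at most one leads to any other singleton. So $g(\{i\},A)\le2Q$ for every child label set $A\ne\{i\}$. This forces the reference, and then every child, to have label set $\{i\}$. The claim follows.

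Since $1+s(h-1)<L$, the scheme has more than $s$ stages. Hence $\mu_s\le2Q$, and letting $Q\to\infty$ gives $\theta(L,s)\ge h$.

We next prove the upper bound. Put $h=\lceil L/S\rceil$, $b=\mu_s$ and $\beta=2/\sqrt s$. As $S>0$, we have $\beta<1/2$. Suppose that $\mu>b^h$. By (4),
$$\text{every partition with at least two blocks has blocks }X\ne Y\text{ with }g(X,Y)>b^h. \tag{14}$$
We merge the singletons in three phases, stopping whenever one block remains.

**Phase 1.** Apply full stages, up to and including the first one that merges fewer than $h$ stars. Each earlier stage reduces the number of blocks by at least $h$. Mark the blocks created by the last stage.

There are now fewer than $h$ marked blocks. The unmarked blocks were isolated, so no two of them are adjacent. Every later merge involves a marked block, and we mark its result. Both properties are therefore preserved.

**Phase 2.** While unmarked blocks remain, let $z$ be the number of marked blocks that have a marked neighbor. Apply one of two kinds of stages.

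- *Type I,* if $z>\beta h$: apply a full stage to the subgraph formed by the marked blocks.
- *Type II,* if $z\le\beta h$: attach every non-isolated unmarked block to one of its neighbors, which is necessarily marked.

A stage of Type I reduces the number of marked blocks by more than $\beta h/2$. So there are at most $2/\beta$ such stages.

Consider a stage of Type II that is followed by another stage of Type II. Let it change $\mathcal P$ into $\mathcal P'$ by attaching $w$ unmarked blocks, and let $z\le\beta h$ be the count for $\mathcal P'$. If $z>0$, unite those $z$ marked blocks of $\mathcal P'$ into one marked block $Z$. Since an unmarked block remains, the resulting partition still has at least two blocks. Let $X,Y$ be given by (14).

They are not both unmarked. Nor are they both marked. For in that case one of them, say $X$, differs from $Z$ and has no marked neighbor in $\mathcal P'$. Since $Y$ is a union of fewer than $h$ marked blocks of $\mathcal P'$, this would contradict (13).

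So we may assume that $X$ is unmarked and $Y$ is marked. The block $X$ was not attached, so it is isolated in $\mathcal P$. The set $Y$ is a union of at most $w+\max(z,1)$ blocks of $\mathcal P$. By (13), $w+\max(z,1)\ge h+1$. Hence
$$w\ge h-z\ge(1-\beta)h.$$

**Phase 3.** Now fewer than $h$ blocks remain. No block $X$ can be isolated, since (13) and (14) would conflict for the partition $\{X,\mathcal I\setminus X\}$. Full stages therefore finish the merging in at most $\log_2L$ steps.

It remains to count. In Phases 1 and 2, every stage reduces the number of blocks by at least $(1-\beta)h$, with the following possible exceptions: the last stage of each phase, the stages of Type I, and the stages of Type II immediately before them. The total number of stages is thus at most
$$\frac{L}{(1-\beta)h}+\frac4\beta+2+\log_2L\ \le\ \frac{S}{1-\beta}+2\sqrt s+2+\log_2L\ \le\ s.$$
The last inequality holds because
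$$(1-\beta)(s-2\sqrt s-2-\log_2L)=S+2+\beta(2+\log_2L)>S.$$
Hence $\mu_s>b$, a contradiction. Therefore $\mu\le\mu_s^h$. ∎

The two bounds in Theorem 5 give the following result at once.

**Corollary 1.** *Let $L\to\infty$. If $s/\log L\to\infty$ and $s/L\to0$, then $\theta(L,s)=(1+o(1))L/s$. If $s/L\to\alpha\in(0,1)$ and $1/\alpha$ is not an integer, then $\theta(L,s)=\lceil1/\alpha\rceil$ for all large $L$.*

**Example 2.** For every $L\ge3$, Theorem 5 gives $\theta(L,L-2)\ge2$. So all $L-1$ stages in Proposition 2 can be needed, and allowing one stage fewer can reduce the best value from $\mu$ to $O(\sqrt\mu)$.

## V. Conclusion

In this paper, we measured how far the multi-stage robust CRT can be improved, for the full dynamic range and a common remainder error level. If its best robustness bound on $L$ moduli is $\mu/4$, then no method has a bound above $\tfrac12L^{-1/(L-1)}\mu^{L/2}$. For every $L\ge3$, we constructed moduli on which a rounding algorithm comes within a factor arbitrarily close to one of this value. We also showed that of the order of $\log L$ stages are necessary and sufficient for this worst-case guarantee, and we found the asymptotic worst-case exponent for $s$ stages when $s$ grows faster than $\log L$ and more slowly than $L$.
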